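\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$}
\newcommand{\lo}{\underline{\omega}}
\newcommand{\up}{\overline{\omega}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{On the Exact Exponents of Poisson--Bernoulli Approximation for Selfish Transmitters with Fixed Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers selfish transmitters on a collision channel whose costs form a fixed sequence admitting a fully-mixed Nash equilibrium at every network size. Inaltekin, Chiang, Poor and Wicker showed that the limiting packet arrival law can be approximated by a Poisson variable plus finitely many Bernoulli variables. Let $E_K$ be the least variational error attainable with $K$ freely chosen Bernoulli terms. Costs are constructed for which $E_K$ exceeds a constant multiple of $K^{-(4+2\sqrt3)}$ for every $K$, and it is proved that no such cost sequence allows a smaller exponent. More generally, all possible pairs of lower and upper decay exponents of $E_K$ are determined. The finite pairs are exactly those with $\lo>2$ and $\up\ge(\lo^2-1)/(\lo-2)$. In particular, $E_K$ never follows a power law.
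\end{abstract}

\section{Introduction}
The main theorem of \cite{ICPW} describes the traffic of a large heterogeneous random access network, to any given accuracy, by one Poisson source and $K$ Bernoulli sources. It gives no relation between $K$ and the accuracy. We ask how far this description can be improved when the costs are fixed and the $K+1$ sources are chosen optimally.

For each $K$ one can design a network that is hard to describe with $K$ sources. It is more delicate to make one network hard for all $K$, because the transmitters that obstruct a short description can be retuned to improve a longer one. We determine this trade-off exactly at the level of exponents.

\subsection{The Game}
In the game $G(n,\mathbf c)$ of \cite{ICPW,IW}, each of $n$ players either transmits or stays silent. Silence pays $0$. A transmission by player $i$ pays $1$ if it is the only one, and $-c_i<0$ otherwise. A fully-mixed Nash equilibrium (FMNE) is an equilibrium with all transmission probabilities in $(0,1)$.

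\begin{definition}
A cost sequence $(c_i)_{i\ge1}$ is \emph{admissible} if $G(n,(c_1,\dots,c_n))$ has an FMNE for every $n\ge2$. The number of packets sent at this equilibrium is denoted by $S_n$.
\end{definition}

Admissibility is the hypothesis of the main theorem of \cite{ICPW}, and we assume it throughout.

\subsection{Notation}
We write $d_V(\mu,\nu)=\sum_k|\mu(k)-\nu(k)|$. Summands of the form $Po(\cdot)$ and $Bern(\cdot)$ are independent. Let $\cP$ be the class of laws
\[
\nu=Po(\lambda)+\sum_i Bern\Big(\frac{z_i}{1+z_i}\Big),\qquad\text{with generating function}\quad g_\nu(\zeta)=e^{\lambda(\zeta-1)}\prod_i\frac{1+z_i\zeta}{1+z_i},
\]
where $\lambda\ge0$, $z_i\ge0$ and $\sum_iz_i<\infty$. The positive odds $z_i$, counted with multiplicity, are called the \emph{parameters} of $\nu$. We write $\sum_\nu f$ for the sum of $f$ over them, and $N_\nu(v)$ for the number of them that are at least $v$. For real $K\ge0$, the class $\cP_K$ consists of the laws in $\cP$ with at most $K$ parameters.

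\subsection{The Equilibria and Their Limit}
Put $a_i=c_i/(1+c_i)$, $\alpha=\inf_ia_i$ and $\gamma_n=(a_1\cdots a_n)^{1/(n-1)}$. We use two facts from \cite[Theorem 1 and Lemma 1]{ICPW}. The FMNE exists if and only if $\gamma_n<a_i$ for all $i\le n$, in which case player $i$ transmits with probability $1-\gamma_n/a_i$. Admissibility implies $\alpha>0$.

\begin{lemma}\label{lem:limit}
For admissible costs, $d_V(S_n,\mu)\to0$, where $\mu\in\cP$ is given by
\[
z_i=a_i/\alpha-1,\qquad \lambda=\log(1/\alpha)-\textstyle\sum_i\log(1+z_i).
\]
In particular $\mu(0)=\alpha$. Conversely, if $\alpha\in(0,1)$, $z_i\ge0$ and $\sum_iz_i<\log(1/\alpha)$, then $a_i=\alpha(1+z_i)$ defines admissible costs with $\inf_ia_i=\alpha$.
\end{lemma}

\emph{Proof:} With $\alpha_n=\min_{i\le n}a_i$, the FMNE condition reads $\prod_{i\le n}(a_i/\alpha_n)<1/\alpha_n$. All factors are at least $1$. Keeping any fixed number of them and letting $n\to\infty$ gives $\lambda\ge0$, and hence $\sum_iz_i<\infty$.

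Write $\gamma_n=\alpha e^{-\delta_n}$, so that $(n-1)\delta_n$ decreases to $\lambda$. Player $i$ is silent with probability $e^{-\delta_n}/(1+z_i)$. Its action is therefore the maximum of independent $Bern(z_i/(1+z_i))$ and $Bern(1-e^{-\delta_n})$ variables. All $n$ maxima equal the corresponding sums, except with probability at most $\delta_n\sum_iz_i\to0$. The sum of the $n$ variables of the second kind tends to $Po(\lambda)$, which proves the convergence.

For the converse, $a_i<1$, $a_i\to\alpha$, and $a_1\cdots a_n<\alpha^{n-1}$. \qed

\subsection{Review: Approximation with Finitely Many Terms}
Define
\[
E_K=\inf_{\nu\in\cP_K}\ \limsup_{n\to\infty}d_V(S_n,\nu)=\inf_{\nu\in\cP_K}d_V(\mu,\nu).
\]
Allowing $Bern(1)$ terms would not change the infimum. The approximation statement of \cite[Theorem 2]{ICPW} is that $E_K\to0$. Its proof keeps the first transmitters as they are and replaces the others by a Poisson variable. We allow every parameter to be retuned, and study
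\[
\lo=\liminf_{K\to\infty}\frac{\log(1/E_K)}{\log K},\qquad \up=\limsup_{K\to\infty}\frac{\log(1/E_K)}{\log K}.
\]
The exponent $\lo$ governs lower bounds on $E_K$ that hold for infinitely many $K$, while $\up$ governs those that hold for all large $K$. If $\mu$ has finitely many parameters, as with homogeneous costs, both exponents are infinite.

\subsection{Related Work}
The closest work is \cite{ICPW}. Rates of convergence in $n$ for homogeneous costs appear in \cite{IW}. For general Bernoulli sums, error bounds are known for Poisson approximation \cite{BH}, signed expansions around a binomial law \cite{Roos}, and shifted binomial approximation \cite{PRCS}.

Daskalakis and Papadimitriou \cite{DP} approximate any finite Bernoulli sum within $\epsilon$ by a binomial law or by a shifted sum of $O(\epsilon^{-3})$ Bernoulli variables. Diakonikolas, Kane and Stewart \cite{DKS} show that $O(\log(1/\epsilon))$ \emph{distinct} parameters suffice and that this is optimal in the worst case. Both papers compare laws through power sums of the parameters, as we do, and \cite{DKS} groups parameters on doubly exponential scales. These results treat one accuracy at a time. We know of no earlier result that determines which decay exponents the errors of a single law can have.

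Several of our tools are classical. Perturbing an extremal Bernoulli sum goes back to Hoeffding \cite{Hoef}. Squared test polynomials and the counting of sign changes come from the theory of moment problems \cite{KS}. The form of our theorem, and the use of piecewise linear logarithmic profiles, are modeled on inequalities between ordinary and uniform Diophantine exponents \cite{Jar,SS}. By contrast, for approximation from a strictly increasing chain of finite-dimensional subspaces, Bernstein's lethargy theorem allows every nonincreasing null sequence of errors (see \cite{AO}).

\section{Decay of $E_K$ in the Heterogeneous Case}
We begin with a family of networks that are hard to approximate for every $K$. The rest of the section shows that this family is extremal. Put $L(t)=\log(1/E_{e^t})$.

\textbf{Example:} Fix $\alpha\in(0,1)$, $\sigma\ge1$, and $0<t_1<t_2<\cdots$ with $\liminf t_{r+1}/t_r>1$. Let $\beta=\min\{1,\log(1/\alpha)\}$ and
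\[
M_r=\lceil e^{t_r}\rceil,\qquad x_r=\beta4^{-r}M_r^{-\sigma},\qquad V_r=M_rx_r^2 .
\]
The $r$th class consists of $M_r$ transmitters with $a_i=\alpha(1+x_r)$. Since $\sum_rM_rx_r\le\beta/3$, these costs are admissible, and $\mu$ has the parameter $x_r$ with multiplicity $M_r$.

Suppose $M_r/4\le K\le M_{r+1}/4$ and put $q=(V_{r+1}/K)^{1/2}$. As $V_{r+1}\le V_r/16$, we have $2x_{r+1}\le q\le x_r/2$. Consider
\[
f(v)=v^2(v-q)\prod_{j\le r}(v-x_j)^2,\qquad P=\prod_{j\le r}x_j^2 .
\]
On $[0,\infty)$ we have $f\ge-\frac4{27}q^3P$. Hence $\sum_\nu f\ge-\frac4{27}V_{r+1}qP$ for every $\nu\in\cP_K$. On the other hand, $f$ vanishes on the first $r$ classes and is negative on the others. Since $\prod_{j\le r}(1-x_{r+1}/x_j)\ge2/3$, class $r+1$ alone gives $\sum_\mu f\le-\frac29V_{r+1}qP$. Therefore
\begin{equation}\label{eq:gap}
\textstyle\sum_\nu f-\sum_\mu f\ \ge\ \frac2{27}\,V_{r+1}^{3/2}K^{-1/2}P .
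\end{equation}
The following lemma, valid for all admissible costs, converts such a gap into variational distance. Put $D=2/\alpha$, and call $\nu\in\cP$ \emph{near} if $d_V(\nu,\mu)\le\alpha/2$.

\begin{lemma}\label{lem:moment}
A near law satisfies $\lambda+\sum_iz_i\le D$. If $\nu,\nu'$ are near and $R$ is a monic polynomial of degree $d$ with all zeros in $[0,D]$, then
\[
\Big|\int_0^\infty vR(v)\,\big(N_\nu(v)-N_{\nu'}(v)\big)\,dv\Big|\le(3D)^{d+3}d_V(\nu,\nu').
\]
\end{lemma}

\emph{Proof:} The first claim follows from $e^\lambda\prod_i(1+z_i)=1/\nu(0)\le D$. On the disc $|\zeta|\le1/(2D)$, both generating functions have real part at least $1/(2D)$. There $|\log g_\nu-\log g_{\nu'}|\le2D\,d_V(\nu,\nu')$. For $m\ge2$, the coefficient of $\zeta^m$ in $\log g_\nu$ is $(-1)^{m-1}\int v^{m-1}N_\nu(v)\,dv$. Cauchy's estimate gives
\[
\Big|\int_0^\infty v^{m-1}(N_\nu-N_{\nu'})\,dv\Big|\le(2D)^{m+1}d_V(\nu,\nu').
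\]
Finally, the coefficients of $R$ satisfy $\sum_j|R_j|(2D)^j\le(3D)^d$. \qed

The left side of (\ref{eq:gap}) equals $\int f'(N_\nu-N_\mu)\,dv$. By Rolle's theorem, $f'(v)=(2r+3)vR(v)$ with $R$ as in the lemma and $d=2r+1$. Laws that are not near have error above $\alpha/2$. Thus the example satisfies
\begin{equation}\label{eq:ex}
L(t)\le2\sigma\sum_{j\le r}t_j+\frac32(2\sigma-1)t_{r+1}+\frac t2+O(r^2)\qquad\text{for }\ \frac{M_r}4\le e^t\le\frac{M_{r+1}}4 .
\end{equation}

Now let $\omega_*=4+2\sqrt3$ and $\theta=1+2/\sqrt3$, so that $\omega_*-1=3\theta$ and $\omega_*-\frac12=\frac32\theta^2$. Choose $\sigma=1$ and $t_1+\dots+t_r=\sqrt r\,\theta^r$. Since $t\ge t_r-\log4$ in (\ref{eq:ex}), we get
\[
L(t)-\omega_*t\le\tfrac32\theta^{r+1}\big(\sqrt{r+1}-2\sqrt r+\sqrt{r-1}\big)+O(r^2)\longrightarrow-\infty .
\]
For these costs, then,
\begin{equation}\label{eq:endpoint}
K^{4+2\sqrt3}\,E_K\longrightarrow\infty .
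\end{equation}

We turn to arbitrary admissible costs. In the lemmas below, $\mu$ has infinitely many parameters. For $y>0$ define
\[
\kappa(y)=\sum_i\min\{1,z_i^2/y^2\},\qquad \eta(y)=y^3\kappa(y),
\]
where the $z_i$ are the parameters of $\mu$.

\begin{definition}
A \emph{chain} of $\nu$ is a list $v_1\le v_2<v_3\le v_4<\cdots$ of $m\ge0$ of its parameters, each used no more often than its multiplicity. Its \emph{weight} is $v_1\cdots v_m$. The empty chain has weight $1$.
\end{definition}

The next two lemmas are complementary. A chain of small weight allows parameters below $y$ to be merged at little cost. A law with no such chain is far from all laws with many fewer parameters.

\begin{lemma}\label{lem:dich}
Let $x,y,\Pi>0$, write $\eta=\eta(y)$ and $\psi(v)=v^3/(v+x)^3$, and suppose $\Pi\eta\le\alpha/2$. Then either $E_{6\kappa(y)+1}\le\Pi\eta$, or some $\nu^*\in\cP$ with finitely many parameters satisfies all of the following:
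\begin{itemize}
\item[(i)] $d_V(\nu^*,\mu)\le\Pi\eta$;
\item[(ii)] $\sum_{\nu^*}\min\{z,y\}^3\le6\eta$;
\item[(iii)] $\sum_{\nu^*}\psi\ge N_\mu(x)/8-576\,\eta/x^3$;
\item[(iv)] for each $m\ge0$, every chain of $\nu^*$ of length $m$ in $[2my,\infty)$ has weight at least $\Pi/8$.
\end{itemize}
\end{lemma}

\emph{Proof:} Let $\phi(z)=\int_0^zv(y-v)_+\,dv$, so that $\frac y6\min\{z,y\}^2\le\phi(z)\le\frac y2\min\{z,y\}^2$. Consider
\[
\Psi(\nu)=d_V(\nu,\mu)+\Pi\sum\nolimits_\nu\phi+\frac{\Pi x^3}{576}\Big(\frac{N_\mu(x)}8-\sum\nolimits_\nu\psi\Big)_+ .
\]
For large $n_0$, deleting all but the $n_0$ largest parameters of $\mu$ gives a law with $\Psi\le\Pi\eta$. Parametrize $\cP_{n_0}$ by $(\lambda,z_1,\dots,z_{n_0})\in[0,\infty)^{n_0+1}$. Then $\Psi$ is continuous, and $\{\Psi\le\Pi\eta\}$ is compact by Lemma \ref{lem:moment}. Let $\nu^*$ minimize $\Psi$ on $\cP_{n_0}$.

The bound $\Psi(\nu^*)\le\Pi\eta$ gives (i)--(iii), and also $N_{\nu^*}(y)\le6\kappa(y)$. If $\nu^*$ has at most one parameter below $y$, the first alternative holds. Otherwise, fix two parameters $e_1\le e_2<y$. We prove (iv) by perturbing them together with a chain.

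Let $v_1,\dots,v_m\ge2my$ be a chain of weight $W$, and put
\[
\Omega_0(v)=\prod_{i\le m}(v_i-v),\qquad\Omega(v)=(e_1-v)(e_2-v)\Omega_0(v).
\]
The zeros of $v\Omega(v)$ are at most double. Near a double zero this polynomial is nonnegative, because an even number of positive zeros lie below it. Hence, for small $s>0$, the equation $v\Omega(v)=s$ has $m+3$ positive roots, one of which is $O(s)$. Their elementary symmetric functions agree with those of $0,e_1,e_2,v_1,\dots,v_m$, except that their product is $s$.

Replace $e_1,e_2,v_1,\dots,v_m$ by these roots. In the numerator of the generating function, the factor $H(\zeta)=(1+e_1\zeta)(1+e_2\zeta)\prod_i(1+v_i\zeta)$ becomes $H(\zeta)+s\zeta^{m+3}$. As $H(1)\ge1$, the law moves by at most $2s$. Next replace the Bernoulli term of size $O(s)$ by a Poisson term of equal mean. This changes $\Psi$ by $O(s^2)$ and gives a law $\nu_s\in\cP_{n_0}$.

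If $f$ is analytic near the zeros of $v\Omega$, its sum over the roots is $\frac1{2\pi i}\oint f\,(v\Omega)'/(v\Omega-s)\,dv$, taken over small circles around those zeros. Differentiation and integration by parts show that the derivative of this sum at $s=0$ is
\begin{equation}\label{eq:res}
\frac1{2\pi i}\oint\frac{f'(v)}{v\Omega(v)}\,dv .
\end{equation}
This applies to $\phi$, which is a polynomial on $[0,y)$ and constant on $(y,\infty)$. For $f=\phi$, (\ref{eq:res}) is the divided difference of $(y-v)/\Omega_0(v)$ at $e_1,e_2$. For some $v\in[e_1,e_2]$ it therefore equals
\[
-\frac1{\Omega_0(v)}\Big(1-\sum_{i\le m}\frac{y-v}{v_i-v}\Big)\le-\frac1{2W}.
\]
For $f=\psi$, (\ref{eq:res}) is minus the residue of $3xv/((v+x)^4\Omega(v))$ at $-x$. On the circle $|v+x|=x/2$ we have $|\Omega|\ge x^2W/4$, so this residue has modulus at most $144/(x^3W)$. Altogether,
\[
0\le\Psi(\nu_s)-\Psi(\nu^*)\le s\Big(2-\frac\Pi{2W}+\frac\Pi{4W}\Big)+o(s),
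\]
which gives $W\ge\Pi/8$. \qed

For $\Pi=9$, the empty chain violates (iv). Hence, for all small $y$,
\begin{equation}\label{eq:basic}
E_{6\kappa(y)+1}\le9\eta(y).
\end{equation}

\begin{lemma}\label{lem:rigid}
Let $\nu^*$ be near and have finitely many parameters. Let $q>0$ and $N^*=N_{\nu^*}(q)\ge1$. Suppose that every chain of $\nu^*$ in $[q,\infty)$ has weight at least $W_0$, where $W_0\ge e^{-\ell}$. Then every near $\nu\in\cP_{N^*/2}$ satisfies
\[
d_V(\nu,\nu^*)\ge N^*qW_0\,e^{-o(\ell)}\qquad(\ell\to\infty),
\]
where the $o(\ell)$ term depends only on $\ell$ and $\alpha$.
\end{lemma}

\emph{Proof:} The function $\xi=N_\nu-N_{\nu^*}$ is an integer-valued, left-continuous step function. It jumps upward only at parameters of $\nu^*$, and by at most their multiplicity. Let $v_1$ be the least parameter of $\nu^*$ in $[q,\infty)$. Then $\xi\le-N^*/2$ on $(0,v_1]$. For $j\ge1$ define in turn
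\[
v_{2j}=\inf\{v>v_{2j-1}:\xi(v)>0\},\qquad b_j=\inf\{v>v_{2j}:\xi(v)<0\},
\]
and let $v_{2j+1}$ be the least parameter of $\nu^*$ above $b_j$. Stop when one of the displayed sets is empty.

On $(b_j,v_{2j+1}]$, the function $\xi$ is negative and nonincreasing. Each $v_{2j}$ is a parameter of $\nu^*$. If $v_{2j}=v_{2j-1}$, then $\xi$ jumps there by at least $2$, so this parameter is multiple. We have thus obtained a chain $v_1,\dots,v_m$ in $[q,\infty)$. Its weight satisfies $e^{-\ell}\le W_0\le W\le(D/m)^m$ by the inequality of arithmetic and geometric means. Hence $m=o(\ell)$.

Put $h_j=\max\{b_j,\,v_{2j+1}/(6m)\}$ and
\[
R(v)=-\prod_{2\le2j\le m}(v_{2j}-v)\prod_{3\le2j+1\le m}(h_j-v).
\]
Then $\xi R\ge0$ outside the intervals $(b_j,h_j)$. Suppose one of these intervals is nonempty, and compare a point $v$ in it with $v'=v+2h_j$. We have $h_j<v'\le v_{2j+1}/(2m)$, $v'\ge3v$, and $|\xi(v')|\ge|\xi(v)|$. The factors of $R$ with zeros at or below $h_j$ are at least as large in modulus at $v'$ as at $v$. Every other zero is at least $v_{2j+1}$, so its factor keeps at least the fraction $1-1/(2m)$ of its modulus. Consequently
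\[
v'\xi(v')R(v')\ge|v\xi(v)R(v)|.
\]
The shifted intervals are disjoint and lie to the right of $v_1$. They therefore compensate all negative contributions to $\int v\xi R\,dv$. On $(0,v_1/(2m))$ we have $|R|\ge|R(0)|/2$, and so
\begin{equation}\label{eq:cert}
\int_0^\infty v\xi R\,dv\ge\frac{N^*v_1^2|R(0)|}{32m^2}\ge\frac{N^*qW_0}{32m^2}\prod_j\frac{h_j}{v_{2j+1}} .
\end{equation}

It remains to bound the last product. Let $X=e^{-\sqrt\ell}$. The intervals $(h_j,v_{2j+1})$ are disjoint and lie in $(0,D]$, so those with $h_j\ge X$ contribute at most $D/X$ to $\prod_j(v_{2j+1}/h_j)$. If $J$ entries of the chain lie below $X$, then $e^{-\ell}\le W\le X^Je^D$, whence $J=O(\sqrt\ell)$. At most $J+1$ intervals have $h_j<X$, and each contributes at most $6m$. The product in (\ref{eq:cert}) is thus at least $e^{-O(\sqrt\ell\log\ell)}$. Lemma \ref{lem:moment}, applied to $\pm R$ with $d=m-1=o(\ell)$, completes the proof. \qed

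Together, these lemmas compare the optimal errors at two different values of $K$.

\begin{lemma}\label{lem:compare}
Suppose $\up<\infty$, and fix $\epsilon\in(0,1)$. For all sufficiently small $x$, with $N=N_\mu(x)$, and for every $y$ with $\eta(y)\le Nx^3/\log^4(1/x)$,
\[
E_{6\kappa(y)+1}\le x^{-\epsilon}\,\frac{\eta(y)}{Nx}\,E_{N/30}.
\]
\end{lemma}

\emph{Proof:} Put $\Pi=x^{-\epsilon}E_{N/30}/(Nx)$ and $\ell=\lceil(\up+2)\log(1/x)\rceil$. We have $Nx\le D$, and $N\to\infty$ as $x\to0$. For small $x$ it follows that
\[
0<E_{N/30}<\alpha/2,\qquad \Pi/8\ge e^{-\ell},\qquad \Pi\eta(y)\le2x^{2-\epsilon}\le\alpha/2 .
\]
Suppose the claim fails. Take $\nu^*$ from Lemma \ref{lem:dich}, and let $Y=2\ell y$.

A chain of length $\ell$ has weight at most $(D/\ell)^\ell<\Pi/8$. By (iv), there is no such chain in $[Y,\infty)$, and hence no longer one. So (iv) applies to all chains in $[Y,\infty)$, and each has weight at least $\Pi/8$.

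By (ii), $\sum_{\nu^*}\psi(\min\{z,Y\})\le48\ell^3\eta(y)/x^3=o(N)$. With (iii), this gives
\[
\int_Y^\infty N_{\nu^*}(v)\psi'(v)\,dv>\frac N{10}.
\]
Since $\int_0^\infty(1+x/v)\psi'(v)\,dv=3/2$, some $q\ge Y$ has $N^*=N_{\nu^*}(q)\ge\frac N{15}(1+x/q)$. Thus $N^*/2\ge N/30$ and $N^*q\ge Nx/15$. By Lemma \ref{lem:rigid} and (i), every near $\nu\in\cP_{N/30}$ satisfies
\[
d_V(\nu,\mu)\ge Nx\Pi\,(x^{\epsilon/2}-x^2)\ge2E_{N/30}
\]
for small $x$. This contradicts the definition of $E_{N/30}$. \qed

We now pass to logarithmic scales. The function $\kappa$ decreases continuously and strictly from $\infty$ to $0$. Define $y(t)$ by $\kappa(y(t))=e^t$, and put $u(t)=-\log\sum_i\min\{z_i,y(t)\}^2$. Then $u$ is nondecreasing, continuous and piecewise smooth. With $y=y(t)$, direct computation gives
\begin{equation}\label{eq:coords}
y=e^{-(u+t)/2},\qquad\eta(y)=e^{-(3u+t)/2},\qquad u'=\frac\rho{1-\rho},\quad\text{where }\rho=N_\mu(y)e^{-t}.
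\end{equation}
The bound $y\kappa(y)\le\sum_iz_i\le D$ and (\ref{eq:basic}) yield
\begin{equation}\label{eq:crude}
u(t)\ge t-O(1),\qquad L(t+2)\ge\tfrac32u(t)+\tfrac12t-O(1).
\end{equation}

\begin{lemma}\label{lem:scale}
Suppose $\up<\infty$. Every sequence $T_n\to\infty$ has a subsequence along which $L(T_nt)/T_n\to\tilde L(t)$ and $u(T_nt)/T_n\to\tilde u(t)$ for all $t>0$, with $\lo t\le\tilde L(t)\le\up t$. The limit $\tilde u$ is a step function. Its jump points form an increasing sequence $(s_r)_{r\in\mathbb Z}$ with limits $0$ and $\infty$, and its value $u_r$ on $(s_r,s_{r+1})$ is at least $s_{r+1}$. With $Q_r=\tilde L(s_r-)-\frac12u_{r-1}+\frac12s_r$, we have
\begin{align}
\tilde L(t)&\ge Q_r+\tfrac32u_r+\tfrac12t\qquad(s_r<t\le s_{r+1}),\label{eq:a}\\
Q_r&\ge\textstyle\sum_{j\le r}(u_{j-1}+s_j).\label{eq:b}
\end{align}
\end{lemma}

\emph{Proof:} The functions $L$ and $u$ are nondecreasing, and both are $O(t)$ by (\ref{eq:crude}) and the hypothesis. Helly's selection theorem gives the limits. The bounds on $\tilde L$ follow from the definitions, and (\ref{eq:crude}) gives $t\le\tilde u(t)\le\up t$.

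Let $s$ be a point of increase of $\tilde u$, meaning that $\tilde u(s')<\tilde u(s'')$ whenever $s'<s<s''$. Fix $0<s'<s<s''<t'<t$ and $0<\delta<\tilde u(s'')-\tilde u(s')$. For large $n$, consider the initial part of $[T_ns',T_ns'']$ on which $u$ gains $\delta T_n$. It contains a point $\tau_n$ with
\[
u'(\tau_n)\ge\delta/s'',\qquad u(\tau_n)\le u(T_ns')+\delta T_n .
\]
Take $x=y(\tau_n)$ and $y=y(T_nt')$. By (\ref{eq:coords}), $N_\mu(x)$ is within a constant factor of $e^{\tau_n}$, so $N_\mu(x)x^3$ is within a constant factor of $\eta(x)$. Also $\eta(y)/\eta(x)\le e^{-T_n(t'-s'')/2}$ and $\log(1/x)=O(T_n)$. Lemma \ref{lem:compare} therefore applies for every fixed $\epsilon$ and all large $n$. It gives
\[
L(T_nt'+2)\ge L(\tau_n-O(1))+\tfrac32u(T_nt')+\tfrac12T_nt'-\tfrac12u(\tau_n)+\tfrac12\tau_n-o(T_n).
\]
Divide by $T_n$ and let $n\to\infty$. Then let $\delta\downarrow0$, $s'\uparrow s$ and $t'\uparrow t$. We obtain
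\begin{equation}\label{eq:jump}
\tilde L(t)\ge\tilde L(s-)+\tfrac32\tilde u(t-)-\tfrac12\tilde u(s-)+\tfrac12(s+t)\qquad(t>s).
\end{equation}

In particular, $\tilde L$ jumps by at least $2s$ at $s$. So the points of increase cannot accumulate in $(0,\infty)$, and $\tilde u$ is a step function. They do accumulate at $0$ and at $\infty$, since $t\le\tilde u(t)\le\up t$. The bound $\tilde u(t)\ge t$ also gives $u_r\ge s_{r+1}$.

Now (\ref{eq:jump}) with $s=s_r$ is (\ref{eq:a}). Letting $t\uparrow s_{r+1}$ in (\ref{eq:a}) gives $Q_{r+1}\ge Q_r+u_r+s_{r+1}$. Since $Q_r\to0$ as $r\to-\infty$, summation gives (\ref{eq:b}). \qed

To state the main result, put
\[
F(w)=\frac{w^2-1}{w-2}=w+2+\frac3{w-2}\quad(2<w<\infty),\qquad F(2)=F(\infty)=\infty .
\]
This function is convex on $(2,\infty)$, and its minimum is $F(2+\sqrt3)=4+2\sqrt3$.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$ and $A,B\in[0,\infty]$. There is an admissible cost sequence with $\inf_ia_i=\alpha$ and $(\lo,\up)=(A,B)$ if and only if
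\[
A\ge2\qquad\text{and}\qquad B\ge F(A).
\]
Moreover, the following hold.
\begin{itemize}
\item[(a)] Some admissible sequence with this $\alpha$ has $K^{4+2\sqrt3}E_K\to\infty$.
\item[(b)] For every admissible sequence and every $\epsilon>0$, we have $E_K\le K^{-(4+2\sqrt3)+\epsilon}$ for infinitely many integers $K$.
\item[(c)] No admissible sequence has $E_K=K^{-w+o(1)}$ with $w$ finite.
\end{itemize}
\end{theorem}

\emph{Proof:} Statement (a) is (\ref{eq:endpoint}). Statements (b) and (c) follow from the equivalence, because $F\ge4+2\sqrt3$ and $F(w)>w+2$ for finite $w$.

$\Longleftarrow$: Homogeneous costs give $A=B=\infty$. For the other pairs we use the Example. In it,
\[
\kappa(y)=\sum_{j\le r}M_j+y^{-2}\sum_{j>r}V_j\qquad(x_{r+1}\le y\le x_r).
\]
For large $r$ the first sum is at most $\frac32M_r$, while $\kappa(x_r)\le2M_r$ and $\kappa(x_{r+1})\ge M_{r+1}$. If $3M_r\le\kappa(y)\le M_{r+1}$, it follows that $y^2\kappa(y)$ is within a constant factor of $V_{r+1}$. That is,
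\begin{equation}\label{eq:uex}
u(t)=(2\sigma-1)t_{r+1}+O(r)\qquad\text{for }\ 3M_r\le e^t\le M_{r+1}.
\end{equation}

Suppose first that $2\le A<B=\infty$. Take $t_r=r!$ and $\sigma=(A+1)/3$. Then (\ref{eq:ex}) at $e^t=M_{r+1}/4$ gives $\lo\le3\sigma-1=A$. By (\ref{eq:uex}) and monotonicity, $u(t)\ge(2\sigma-1-o(1))t$, so (\ref{eq:crude}) gives $\lo\ge A$. At $e^t=3M_r$, (\ref{eq:uex}) and (\ref{eq:crude}) give $\up=\infty$.

Suppose next that $F(A)\le B<\infty$. Take
\[
\theta=\frac{2B-1}{2A-1},\qquad\sigma=\frac{A+1}{3+2/(\theta-1)},\qquad t_r=\theta^r .
\]
The condition $B\ge F(A)$ says that $\theta\ge A/(A-2)$, which ensures $\sigma\ge1$. The bound (\ref{eq:ex}) becomes $L(t)\le(A-\frac12)t_{r+1}+\frac t2+O(r^2)$. Hence $\lo\le A$ and $\up\le(A-\frac12)\theta+\frac12=B$.

For the reverse inequalities, apply Lemma \ref{lem:scale} along a sequence for which $L(T_n)/T_n\to\lo$ and the fractional part of $\log_\theta T_n$ converges. By (\ref{eq:uex}), $s_{r+1}=\theta s_r$ and $u_r=(2\sigma-1)s_{r+1}$. Then (\ref{eq:a}) and (\ref{eq:b}) give
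\[
\tilde L(t)\ge(A-\tfrac12)s_{r+1}+\tfrac t2\qquad(s_r<t\le s_{r+1}).
\]
Taking $t=1$ gives $\lo\ge A$, and letting $t\downarrow s_r$ gives $\up\ge B$.

$\Longrightarrow$: Let $(A,B)=(\lo,\up)$. We may assume that $\mu$ has infinitely many parameters. Then $A\ge2$ by (\ref{eq:crude}), which settles the case $B=\infty$.

Let $B<\infty$, and apply Lemma \ref{lem:scale} with $L(T_n)/T_n\to A$, so that $\tilde L(1)=A$. Put $\Sigma_r=\sum_{j\le r}s_j$, which is finite by (\ref{eq:b}), and $w_r=2\Sigma_r/s_r>2$. Since $u_{j-1}\ge s_j$, (\ref{eq:a}) and (\ref{eq:b}) imply
\begin{equation}\label{eq:profile}
\tilde L(t)\ge2\Sigma_r+\tfrac32s_{r+1}+\tfrac t2=(w_{r+1}-\tfrac12)s_{r+1}+\tfrac t2\qquad(s_r<t\le s_{r+1}).
\end{equation}
Let $t\downarrow s_r$, and use $\tilde L(t)\le Bt$ and $s_{r+1}/s_r=w_r/(w_{r+1}-2)$. This gives
\begin{equation}\label{eq:rec}
w_r+\frac{3w_r}{2(w_{r+1}-2)}+\frac12\le B\qquad(r\in\mathbb Z).
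\end{equation}
Thus $2<\inf_rw_r\le\sup_rw_r<\infty$. The left side of (\ref{eq:rec}) increases in $w_r$, decreases in $w_{r+1}$, and equals $F(w)$ when both are $w$. Letting $w_{r+1}$ approach the infimum gives $F(\inf_rw_r)\le B$. Letting $w_r$ approach the supremum gives $F(\sup_rw_r)\le B$. Hence the equation $F(w)=B$ has roots $2<A_-\le A_+$, and
\[
A_-\le w_r\le A_+\ \text{ for all }r,\qquad A_-+A_+=B,\qquad(A_--2)(A_+-2)=3 .
\]
It remains to show that $A_-\le A\le A_+$. The first inequality follows from (\ref{eq:profile}) at $t=1$.

For the second, we estimate the growth of $u_r$ as $r\to\infty$ in two ways. On the one hand,
\[
u_r\ge s_{r+1}\ge\frac{2\Sigma_{r+1}}{A_+},\qquad\frac{\Sigma_{r+1}}{\Sigma_r}=\frac{w_{r+1}}{w_{r+1}-2}\ge1+\frac2{A_+-2}=\frac{2A_--1}3 .
\]
On the other hand, let $t\downarrow s_r$ in (\ref{eq:a}) and use $\tilde L(s_r-)\ge As_r$. This gives
\[
3u_r\le u_{r-1}+2(B-A-1)s_r .
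\]
Here $B-A-1>0$ because $u_r\ge u_{r-1}>0$. Since $s_r\le u_{r-1}$, we conclude that
\[
\frac{u_r}{u_{r-1}}\le\frac{2(B-A)-1}3 .
\]
The two growth rates are compatible only if $B-A\ge A_-$, that is, $A\le A_+$. Therefore $F(A)\le B$. \qed

\section{Conclusion}
For fixed costs that admit an FMNE at every network size, we have found all possible lower and upper decay exponents of the optimal Poisson--Bernoulli approximation error. Cost classes whose sizes grow doubly exponentially attain every pair with a finite lower exponent. For one such network, accuracy $\epsilon$ requires at least $\epsilon^{-(1-\sqrt3/2)}$ Bernoulli terms for all small $\epsilon$, and no admissible network has this property with a larger exponent. The underlying reason is that errors bounded below by a power of $K$ must undergo arbitrarily late abrupt drops, which also rules out power-law decay.

\begin{thebibliography}{99}
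\bibitem{ICPW} H. Inaltekin, M. Chiang, H. V. Poor and S. B. Wicker, ``On the asymptotic behavior of selfish transmitters sharing a common channel,'' \emph{Proc. IEEE ISIT}, pp. 2026--2030, 2008. arXiv:0804.4187.
\bibitem{IW} H. Inaltekin and S. B. Wicker, ``The analysis of a game theoretic MAC protocol for wireless networks,'' \emph{Proc. IEEE SECON}, pp. 296--305, 2006.
\bibitem{BH} A. D. Barbour and P. Hall, ``On the rate of Poisson convergence,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol. 95, pp. 473--480, 1984.
\bibitem{Roos} B. Roos, ``Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion,'' \emph{Theory Probab. Appl.}, vol. 45, 2000.
\bibitem{PRCS} E. A. Pek\"oz, A. R\"ollin, V. \v{C}ekanavi\v{c}ius and M. Shwartz, ``A three-parameter binomial approximation,'' arXiv:0906.2855, 2009.
\bibitem{DP} C. Daskalakis and C. Papadimitriou, ``Sparse covers for sums of indicators,'' arXiv:1306.1265, 2013.
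\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart, ``Properly learning Poisson binomial distributions in almost polynomial time,'' arXiv:1511.04066, 2015.
\bibitem{Hoef} W. Hoeffding, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol. 27, pp. 713--721, 1956.
\bibitem{KS} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{Jar} V. Jarn\'ik, ``Contribution \`a la th\'eorie des approximations diophantiennes lin\'eaires et homog\`enes,'' \emph{Czechoslovak Math. J.}, vol. 4, pp. 330--353, 1954.
\bibitem{SS} W. M. Schmidt and L. Summerer, ``Parametric geometry of numbers and applications,'' \emph{Acta Arith.}, vol. 140, pp. 67--91, 2009.
\bibitem{AO} J. M. Almira and T. Oikhberg, ``Approximation schemes satisfying Shapiro's theorem,'' arXiv:1003.3411, 2010.
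\end{thebibliography}

\end{document}
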